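# Sharp step sizes and convergence rates for fully-distributed proximal-point Nash equilibrium seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioned proximal-point algorithm of Bianchi, Belgioioso and Grammatico for strongly monotone games under partial-decision information. Its known guarantee has a time constant of order $N\kappa^2/\lambda_2$, where $N$ is the number of agents, $\kappa$ the condition number and $\lambda_2$ the spectral gap of the network. For the same algorithm and assumptions, we prove a time constant of order $Nr\kappa(1+\chi)$. Here $r\le 4/\lambda_2$ is the largest effective resistance of the network, and $\chi\in[0,\kappa]$ measures how far the game is from a potential game. On every network, we show that no step size improves this order in the worst case. For unconstrained games, we also determine the largest admissible step size up to absolute constants. In particular, every step size is admissible if $\chi\sqrt\kappa$ is small, whereas large step sizes can produce persistent oscillations if $\chi\sqrt\kappa$ and $\kappa$ are large.

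## I. Introduction

In many networked games, the cost of an agent depends on actions that it cannot observe. A Nash equilibrium (NE) can still be computed if the agents estimate these actions by exchanging data with their neighbors. The estimates lag behind the true actions, and the usual remedy is a small step size. We ask how small it has to be.

*Literature review:* Bianchi, Belgioioso and Grammatico [1] introduced a preconditioned proximal-point algorithm (PPPA) that uses one communication and one proximal best response per iteration. For a $\mu$-strongly monotone and $\theta$-Lipschitz game mapping, they proved linear convergence for step sizes up to order $\mu\lambda_2/\theta^2$. Their simulations converge with much larger steps. The extension in [2] covers coupling constraints, inexact updates and acceleration, but keeps this restriction.

The restriction comes from the restricted monotonicity lemma of Pavel [3]. Estimates of the same kind underlie the gradient schemes in [4], [5]. To our knowledge, the best guarantee among consensus-based gradient schemes is that of Tatarenko and Nedić [6]. It requires only restricted strong monotonicity, and it is quadratic in the (player-wise) condition number. We know of no lower bound showing which of these dependences are necessary for the PPPA.

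*Contribution:* We sharpen the main theorem of [1] and show that the result is tight up to absolute constants.

- We prove linear convergence with the effective resistance in place of the inverse spectral gap, and with $\kappa(1+\chi)$ in place of $\kappa^2$. On a ring, the first change alone gains a factor of order $N$ (§IV).
- We show that no bound on the step size is needed for potential games, or for games close enough to them (§IV).
- On every network, we construct games that match our rate and games that match our step-size bound (§V).

Several tools are borrowed. Effective resistances have been used to analyze consensus [7]. Near-potential games were studied, with a different distance, in [8]. Adding a potential to a quadratic Lyapunov function and proving stability by homotopy are standard in absolute stability theory [9]. The multiplier in the proof of Theorem 2 is a discrete version of Kaplan's Hilbert-transform device for parabolic equations [10]. Fitting a convex function to a rotating orbit is in the spirit of [11].

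*Notation:* $\mathsf e_i$ is the $i$-th unit vector of $\mathbb R^N$, $M^\dagger$ is the pseudoinverse of $M$, and $y^{\mathsf H}$ is the conjugate transpose of $y$. The indicator function and normal cone of a set $S$ are $\iota_S$ and $\mathrm N_S$. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

## II. Mathematical background

Each agent $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $n=\sum_i n_i$ and $\Omega=\prod_i\Omega_i$, and let $F=\operatorname{col}((\nabla_{x_i}J_i)_{i\in\mathcal I})$ be the pseudo-gradient. All standing assumptions are those of [1].

**Standing Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex. Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$. □

**Standing Assumption 2.** $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathbb R^n$, with $0<\mu\le\theta$. □

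The game then has a unique NE $x^*$, characterized by $0\in F(x^*)+\mathrm N_\Omega(x^*)$ [12, Prop. 1.4.2, Th. 2.3.3].

**Definition 1.** For $\ell\in[0,\theta]$, the game belongs to the class $\mathcal C(\mu,\theta,\ell)$ if $F-\nabla\Phi$ is $\ell$-Lipschitz for some differentiable, $\mu$-strongly convex $\Phi:\mathbb R^n\to\mathbb R$. We set $\kappa=\theta/\mu$ and $\chi=\ell/\mu$. □

This definition adds no assumption. With $\Phi=\frac\mu2\|\cdot\|^2$, the map $F-\nabla\Phi$ is $\sqrt{\theta^2-\mu^2}$-Lipschitz, so $\ell=\theta$ is always valid. Potential games have $\ell=0$. If $F$ is affine, one can take for $\ell$ the norm of the skew-symmetric part of its Jacobian.

## III. Distributed Nash equilibrium seeking

**Standing Assumption 3.** The communication graph is undirected and connected. Its mixing matrix $W=[w_{i,j}]$ is symmetric and doubly stochastic, with positive entries exactly on the edges and on the diagonal. □

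Agent $i$ stores $\mathbf x_i=\operatorname{col}((\mathbf x_{i,j})_{j\in\mathcal I})\in\mathbb R^n$, where $\mathbf x_{i,i}=x_i$ and $\mathbf x_{i,j}$ estimates $x_j$. Let $\mathbf x=\operatorname{col}((\mathbf x_i)_{i\in\mathcal I})$ and $\mathbf x^*=\mathbf 1_N\otimes x^*$.

**Algorithm 1** (PPPA [1]). Given $\alpha>0$, each agent $i$ iterates
$$
\begin{aligned}
\mathbf x_{i,-i}^{k+1}&=\tfrac12\Big(\mathbf x_{i,-i}^k+\sum_j w_{i,j}\mathbf x_{j,-i}^k\Big),\\
x_i^{k+1}&=\operatorname*{argmin}_{y\in\Omega_i}\Big\{J_i(y,\mathbf x_{i,-i}^{k+1})+\tfrac1{2\alpha}\|y-x_i^k\|^2+\tfrac1{2\alpha}\Big\|y-\sum_jw_{i,j}\mathbf x_{j,i}^k\Big\|^2\Big\}.
\end{aligned}
$$

Set $\eta=\alpha/2$, $P=(I+W)/2$, $\mathbf P=P\otimes I_n$ and $\mathcal R\mathbf x=\operatorname{col}((\mathbf x_{i,i})_{i\in\mathcal I})$. For $g:\mathbb R^n\to\mathbb R^n$, let $\hat g(\mathbf x)=\operatorname{col}((g(\mathbf x_i))_{i\in\mathcal I})$. By the optimality conditions, Algorithm 1 is equivalent to
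$$
\mathbf x^{k+1}=\mathbf P\mathbf x^k-\mathcal R^\top u^{k+1},\qquad u^{k+1}\in\eta\big(\mathcal R\hat F(\mathbf x^{k+1})+\mathrm N_\Omega(\mathcal R\mathbf x^{k+1})\big).\tag{1}
$$

The network enters our results through the effective resistances
$$
r_{i,j}=(\mathsf e_i-\mathsf e_j)^\top(I-P)^\dagger(\mathsf e_i-\mathsf e_j),\qquad r=\max_{i,j}r_{i,j}.
$$
Since $0\preceq P\preceq I$, we have $2\le r\le4/\lambda_2$, where $\lambda_2$ is the second smallest eigenvalue of $I-W$.

Let $\tau_{j,i}$ be the time at which the Markov chain $P$, started at $j$, first visits $i$, with $\tau_{i,i}=0$. Let $H_{j,i}=\mathbb E\tau_{j,i}$. The commute time identity [13, Ch. 10] states that
$$
H_{i,j}+H_{j,i}=Nr_{i,j}.\tag{2}
$$

## IV. Convergence analysis

### A. Disagreement estimates

In the lemmas and proofs, we translate the coordinates so that $x^*=0$. Define
$$
f=F-F(0),\qquad\Psi(x)=\Phi(x)-\Phi(0)-\langle\nabla\Phi(0),x\rangle,\qquad p=\nabla\Psi,\qquad b=f-p.
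$$
The maps $f,p,b$ vanish at $0$ and are Lipschitz with constants $\theta,2\theta,\ell$, respectively.

With $U(\mathbf x)=\sum_j\Psi(\mathbf x_j)$, we measure the effect of one averaging step by
$$
\mathcal D(\mathbf x)=\|\mathbf x\|^2-\|\mathbf P\mathbf x\|^2,\qquad\Gamma(\mathbf x)=U(\mathbf x)-U(\mathbf P\mathbf x).
$$
Each action is controlled at a single node. We therefore need to bound only one difference per coordinate, which is why $r$ can replace $1/\lambda_2$.

**Lemma 1.** For all $\mathbf y\in\mathbb R^{Nn}$ and $j\in\mathcal I$, it holds that $\|\mathcal R\mathbf y-\mathbf y_j\|^2\le r\mathcal D(\mathbf y)$. If $g$ is $c$-Lipschitz, then $\mathcal D(\hat g(\mathbf y))\le c^2\mathcal D(\mathbf y)$. □

**Lemma 2.** For all $\mathbf x$, it holds that $\mathcal D(\mathbf x)\le2\Gamma(\mathbf x)/\mu$ and $\mathcal D(\hat p(\mathbf x))\le4\theta\,\Gamma(\mathbf x)$. □

**Lemma 3.** Let $m(\mathbf x)=\frac1N\langle\hat f(\mathbf x),\mathbf x\rangle$, so that $m(\mathbf x)\ge\frac\mu N\|\mathbf x\|^2$. For all $\mathbf x$,
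$$
\langle\mathcal R\hat f(\mathbf x),\mathcal R\mathbf x\rangle\ge\tfrac12m(\mathbf x)-3\theta\kappa r\,\mathcal D(\mathbf x).\tag{3}
$$
If $\ell\le\mu$, then also
$$
\langle\mathcal R\hat f(\mathbf x),\mathcal R\mathbf x\rangle\ge\tfrac12m(\mathbf x)-36\kappa r\,\Gamma(\mathbf x).\tag{4}
$$
□

### B. Main results

The critical scale for the step size is
$$
\bar\alpha=\frac{\mu^2}{r\,\theta\,\ell\,\min\{\ell,\mu\}},\qquad\text{with }\bar\alpha=\infty\text{ if }\ell=0.
$$

**Theorem 1.** Consider a game in $\mathcal C(\mu,\theta,\ell)$ and a step size $\alpha>0$. Assume that $\alpha\le\bar\alpha/40$ or that $160\,r\theta\ell^2\le\mu^3$. Then, for every initial condition and all $k\ge0$, Algorithm 1 satisfies
$$
\|\mathbf x^k-\mathbf x^*\|\le C(1+\rho)^{-k/2}\|\mathbf x^0-\mathbf x^*\|,\qquad\rho=\frac{\alpha\mu}{4N(1+80\alpha\theta r)},
$$
where $C=330N\kappa r(1+\alpha\theta)$. □

For potential games, Theorem 1 applies to every $\alpha>0$. Without constraints, the condition under which all step sizes are admissible can be made independent of the network.

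**Theorem 2.** Consider a game in $\mathcal C(\mu,\theta,\ell)$ with $\Omega=\mathbb R^n$ and $36\,\theta\ell^2\le\mu^3$. For every $\alpha>0$ and every initial condition, Algorithm 1 converges linearly to $\mathbf x^*$. □

## V. Discussion on the convergence rate

The next result shows that the bounds above are tight on every network.

**Theorem 3.** Fix $W$, $0<\mu\le\theta$, $\ell\in[0,\theta]$ and $\alpha>0$.

(i) There are an unconstrained quadratic game in $\mathcal C(\mu,\theta,0)$ and a point $\mathbf x^0\ne\mathbf x^*$ such that $\mathbf x^k-\mathbf x^*=z^k(\mathbf x^0-\mathbf x^*)$ for all $k$, with
$$
z\ge1-\frac{4\alpha\mu}{N(8+\alpha\theta r)}.
$$

(ii) Suppose that $\theta\min\{\ell,\mu\}^2\ge10^4\mu^3$ and $\alpha\ge2\cdot10^6\,\bar\alpha$. Then there are an unconstrained game in $\mathcal C(\mu,\theta,\ell)$, with all $n_i=2$, and a point $\mathbf x^0\ne\mathbf x^*$ such that $\|\mathbf x^k-\mathbf x^*\|$ is constant in $k$. □

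Part (i) matches the order of $\rho$ at every step size covered by Theorem 1. Part (ii) matches, up to constants, both the bound $\bar\alpha/40$ and the condition of Theorem 2.

To optimize over $\alpha$, let $\varrho(\alpha)$ be the supremum of $\limsup_k\|\mathbf x^k-\mathbf x^*\|^{1/k}$ over all games in $\mathcal C(\mu,\theta,\ell)$, of any dimensions, and all initial conditions.

**Corollary 1.** For every $W$ and all $\mu,\theta,\ell$,
$$
1-\inf_{\alpha>0}\varrho(\alpha)\asymp\frac1{T^\star},\qquad T^\star=Nr\kappa(1+\chi).
$$
This order is attained by $\alpha=1/(40r\theta(1+\chi))$. □

*Proof.* This step size is at most $\bar\alpha/40$, and Theorem 1 gives $\rho\ge1/(480T^\star)$.

Conversely, Theorem 3(i) gives $1-\varrho(\alpha)\le\min\{4/(Nr\kappa),\,\alpha\mu/(2N)\}$. The first term suffices if $\chi\le10^4$. Otherwise $\kappa\ge\chi>10^4$, and Theorem 3(ii) shows that $\varrho(\alpha)<1$ requires $\alpha<2\cdot10^6/(r\theta\chi)$. The second term then suffices. ∎

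In comparison, [1, Th. 2] allows only step sizes below $4\mu\lambda_2/\theta^2$. Its contraction factor is $(1+\rho_\alpha/2)^{-1}$ with $\rho_\alpha\le\alpha\mu/N$. The time constant that it certifies is thus at least $N\kappa^2/(2\lambda_2)$.

The order of $T^\star$ is never larger. The table compares the two for standard graphs whose edge weights are bounded below by a constant; see [13] for the underlying resistance and gap estimates.

| Network | [1, Th. 2] | Corollary 1 (tight) |
|---|---|---|
| Ring or path | $N^3\kappa^2$ | $N^2\kappa(1+\chi)$ |
| 2D torus, balanced binary tree | $N^2\kappa^2$ | $N\log N\,\kappa(1+\chi)$ |
| 3D torus | $N^{5/3}\kappa^2$ | $N\kappa(1+\chi)$ |
| Expander | $N\kappa^2$ | $N\kappa(1+\chi)$ |

**Remark 1.** The absolute constants are not optimized, and on small instances the bound in [1] can be numerically better. The prefactor $C$ affects the iteration count only logarithmically. Our lower bounds concern Algorithm 1 and do not apply to other protocols, such as those that relay actions along shortest paths. □

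## VI. Example: a connectivity problem

The sensor game simulated in [1] has costs of the form
$$
J_i(x)=a_i\|x_i\|^2+c_i^\top x_i+\tfrac1N\sum_j\|x_i-x_j\|^2,\qquad a_i\in[1,2].
$$
Its pseudo-gradient is the gradient of
$$
\Phi(x)=\sum_i\big(a_i\|x_i\|^2+c_i^\top x_i\big)+\tfrac1N\sum_{i<j}\|x_i-x_j\|^2,
$$
so the game belongs to $\mathcal C(2,6,0)$. By Theorem 1, Algorithm 1 converges linearly for every $\alpha>0$, with or without box constraints. This explains the convergence observed in [1] at 100 times the step size certified there.

## VII. Conclusion and outlook

The worst-case speed of the optimally tuned PPPA is determined, up to absolute constants, by the largest commute time $Nr$, the condition number, and the distance of the game from a potential game. For unconstrained games, the admissible step sizes are determined up to constants as well. We do not know whether the network-independent condition of Theorem 2 also suffices under constraints. The answer would not affect Corollary 1.

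## Appendix

### 1) Proof of Lemma 1

For $y\in\mathbb R^N$, the Cauchy–Schwarz inequality and $I-P\preceq I-P^2$ give
$$
(y_i-y_j)^2\le r_{i,j}\,y^\top(I-P)y\le r\,y^\top(I-P^2)y.
$$
Apply this to the $N$ copies of each of the $n$ scalar coordinates, taking for $i$ the agent that owns the coordinate, and sum. The second claim follows from $\mathcal D(\mathbf y)=\frac12\sum_{i,j}[P^2]_{i,j}\|\mathbf y_i-\mathbf y_j\|^2$. ∎

### 2) Proof of Lemma 2

Let $\mathbf v=\mathbf P\mathbf x$. By double stochasticity,
$$
\Gamma(\mathbf x)=\sum_{i,j}P_{i,j}\big[\Psi(\mathbf x_j)-\Psi(\mathbf v_i)-\langle p(\mathbf v_i),\mathbf x_j-\mathbf v_i\rangle\big].
$$
Each bracket is at least $\frac\mu2\|\mathbf x_j-\mathbf v_i\|^2$. Since $\Psi$ is convex with $2\theta$-Lipschitz gradient, it is also at least $\frac1{4\theta}\|p(\mathbf x_j)-p(\mathbf v_i)\|^2$ [14, Th. 18.15].

For any $\mathbf y$, the minimum of $\sum_{i,j}P_{i,j}\|\mathbf y_j-\mathbf c_i\|^2$ over $\mathbf c$ is attained at $\mathbf c=\mathbf P\mathbf y$ and equals $\mathcal D(\mathbf y)$. Both claims follow. ∎

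### 3) Proof of Lemma 3

Fix $j$. Let $x=\mathcal R\mathbf x$, $d=\sqrt{r\mathcal D(\mathbf x)}$ and $m_j=\langle f(\mathbf x_j),\mathbf x_j\rangle\ge\mu\|\mathbf x_j\|^2$. Lemma 1 gives $\|x-\mathbf x_j\|\le d$, so
$$
\langle\mathcal R\hat f(\mathbf x),x\rangle\ge m_j-\|f(\mathbf x_j)\|\,d-\|\mathcal R\hat f(\mathbf x)-f(\mathbf x_j)\|\big(\sqrt{m_j/\mu}+d\big).\tag{5}
$$
The two norms are at most $\theta\sqrt{m_j/\mu}$ and, by Lemma 1, $\theta d$. Hence the right-hand side is at least
$$
m_j-2\theta d\sqrt{m_j/\mu}-\theta d^2\ge\tfrac12m_j-3\theta\kappa d^2.
$$
Averaging over $j$ gives (3).

Now let $\ell\le\mu$ and $y=\sqrt{2\kappa r\Gamma(\mathbf x)}$. Lemmas 1 and 2 give $d\le y/\sqrt\theta$ and
$$
\|\mathcal R\hat f(\mathbf x)-f(\mathbf x_j)\|\le\sqrt{4\theta r\Gamma(\mathbf x)}+\ell d\le\tfrac52\sqrt\mu\,y.
$$
By cocoercivity, $\|p(\mathbf x_j)\|^2\le2\theta\langle p(\mathbf x_j),\mathbf x_j\rangle\le4\theta m_j$. Also $\|b(\mathbf x_j)\|^2\le\mu m_j$, so $\|f(\mathbf x_j)\|\le3\sqrt{\theta m_j}$. The right-hand side of (5) is therefore at least
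$$
m_j-\tfrac{11}2\sqrt{m_j}\,y-\tfrac52y^2\ge\tfrac12m_j-18y^2.
$$
Averaging over $j$ gives (4). ∎

### 4) Proof of Theorem 1

Let $s=\eta\theta r$. Then $\rho=\eta\mu/(N(2+320s))$ and $\rho Nr\le1/320$. Set $x^k=\mathcal R\mathbf x^k$ and $\mathbf v^k=\mathbf P\mathbf x^k$. By (1), for $k\ge1$,
$$
u^k=\eta\big(\mathcal R\hat f(\mathbf x^k)+q^k\big),\qquad q^k\in F(0)+\mathrm N_\Omega(x^k).
$$
Fix a horizon $K\ge1$ and let $M=\max_{1\le k\le K}\|q^k\|$.

*Step 1: the Lyapunov function.* Let $\bar h_i(y)=\langle F_i(0),y\rangle+\iota_{\Omega_i}(y)$. Since $0$ is the NE, $\bar h_i\ge0=\bar h_i(0)$. Moreover, $q_i^k\in\partial\bar h_i(x_i^k)$. The estimates may be infeasible, so we use the finite convex minorant
$$
h_i(y)=\max\Big\{0,\ \max_{1\le k\le K}\big[\bar h_i(x_i^k)+\langle q_i^k,y-x_i^k\rangle\big]\Big\}.
$$
It agrees with $\bar h_i$ at $0,x_i^1,\dots,x_i^K$. Thus, for $1\le k\le K$ and all $y$,
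$$
q_i^k\in\partial h_i(x_i^k),\qquad0\le h_i(x_i^k)\le\langle q_i^k,x_i^k\rangle,\qquad h_i(y)\le M\|y\|.\tag{6}
$$
Writing $\bar y=\frac1N\sum_j\mathbf y_j$, define
$$
\mathcal H(\mathbf y)=\sum_{i,j}(1+2\rho H_{j,i})\,h_i(\mathbf y_{j,i}),\qquad Q(\mathbf y)=\tfrac12\sum_j\|\mathbf y_j-\bar y\|^2.
$$
By (2), the weights in $\mathcal H$ lie in $[1,2]$. Let
$$
V=\tfrac12\|\cdot\|^2+\beta(U+\mathcal H)+\gamma Q,\qquad
(\beta,\gamma)=\begin{cases}(40s/\mu,\ 0)&\text{if }\ell\le\mu,\\(40s^2/\mu,\ 20s\kappa)&\text{if }\ell>\mu.\end{cases}
$$
If $\ell>\mu$, the hypothesis in force must be $\alpha\le\bar\alpha/40$, that is, $s\chi\le1/80$. In both cases, therefore,
$$
\beta\le40s/\mu,\qquad\beta(1+\chi)\le80s/\mu.\tag{7}
$$

*Step 2: one iteration.* Fix $0\le k<K$. Write $\mathbf v=\mathbf v^k$, and drop the index $k+1$ from $\mathbf x,x,u,q$. The quantities $\mathcal D,\Gamma,m,\hat f,\hat p,\hat b$ are evaluated at $\mathbf x$. We have $\mathbf v=\mathbf x+\mathcal R^\top u$. For a function $E$, set $\Delta E=E(\mathbf v)-(1+\rho)E(\mathbf P\mathbf x)$.

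Expanding the square gives
$$
\Delta\big(\tfrac12\|\cdot\|^2\big)\ge\tfrac12\mathcal D+\langle u,x\rangle-\tfrac{\rho N}{2\mu}m.
$$

Strong convexity and $U(\mathbf P\mathbf x)\le U(\mathbf x)\le\langle\hat p,\mathbf x\rangle\le N(1+\chi)m$ give
$$
\Delta U\ge\Gamma+\langle\mathcal R\hat p,u\rangle+\tfrac\mu2\|u\|^2-\rho N(1+\chi)m.
$$

For $j\ne i$, conditioning on the first step gives $\sum_lP_{j,l}H_{l,i}=H_{j,i}-1$. Double stochasticity then forces $\sum_lP_{i,l}H_{l,i}=N-1$. By Jensen's inequality, the symmetry of $P$ and (6),
$$
\mathcal H(\mathbf P\mathbf x)\le\mathcal H(\mathbf x)-2\rho\sum_{i,j}h_i(\mathbf x_{j,i})+2\rho N\sum_ih_i(x_i)\le(1-\rho)\mathcal H(\mathbf x)+2\rho N\langle q,x\rangle.
$$
Since $H_{i,i}=0$, (6) also gives $\mathcal H(\mathbf v)\ge\mathcal H(\mathbf x)+\langle q,u\rangle$. Hence
$$
\Delta\mathcal H\ge\langle q,u\rangle-4\rho N\langle q,x\rangle.
$$

Finally, $Q(\mathbf v)\ge Q(\mathbf x)+\langle x-\bar x,u\rangle$ and $Q(\mathbf P\mathbf x)=Q(\mathbf x)-\mathcal D/2$. Lemma 1 gives $\|x-\bar x\|^2\le r\mathcal D$ and $Q(\mathbf x)\le\frac12\sum_j\|\mathbf x_j-x\|^2\le Nr\mathcal D/2$. Thus
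$$
\Delta Q\ge\tfrac12(1-\rho Nr)\mathcal D-\sqrt{r\mathcal D}\,\|u\|\ge\tfrac15\mathcal D-r\|u\|^2.
$$

We now add the four estimates with their weights. By (7), $\rho N\big(\frac1{2\mu}+\beta(1+\chi)\big)\le\eta/4$ and $4\rho N\beta\le\eta$. Moreover, $\langle q,x\rangle\ge0$ and $\mathcal R\hat p+q=u/\eta-\mathcal R\hat b$. We obtain $\Delta V\ge\mathcal D/2+Z$, where $\tilde\eta=(1/\eta+\mu/2)^{-1}$ and
$$
Z=\eta\Big(\langle\mathcal R\hat f,x\rangle-\frac m4\Big)+\beta\Big(\Gamma+\frac{\|u\|^2}{\tilde\eta}-\langle\mathcal R\hat b,u\rangle\Big)+\gamma\Big(\frac{\mathcal D}5-r\|u\|^2\Big).
$$

*Step 3: $Z\ge0$.* By Lemma 1, $\|\mathcal R\hat b\|\le\ell(\|\mathbf x_j\|+\sqrt{r\mathcal D})$ for every $j$. Squaring and averaging gives
$$
\|\mathcal R\hat b\|^2\le2\mu\chi^2(m+\mu r\mathcal D).\tag{8}
$$

Suppose $\ell\le\mu$. Since $\tilde\eta\le\min\{\eta,2/\mu\}$, either hypothesis of the theorem implies $\tilde\eta\theta r\chi^2\le1/80$. By $\beta=40\eta\kappa r$, (8) and Lemma 2,
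$$
\beta\Big(\frac{\|u\|^2}{\tilde\eta}-\langle\mathcal R\hat b,u\rangle\Big)\ge-\frac{\beta\tilde\eta}4\|\mathcal R\hat b\|^2\ge-\frac\eta4(m+2r\Gamma).
$$
With (4), this gives $Z\ge\eta r\Gamma(4\kappa-\frac12)\ge0$.

Suppose $\ell>\mu$. We use $\tilde\eta\le\eta$ and $\langle\mathcal R\hat b,u\rangle\le\frac1{2\eta}\|u\|^2+\frac\eta2\|\mathcal R\hat b\|^2$. The terms in $\|u\|^2$ then cancel, because $\beta=2\eta r\gamma$. By (3), (8) and $s\chi\le1/80$,
$$
Z\ge\eta\Big(\frac m4+\theta\kappa r\mathcal D-40s^2\chi^2(m+\mu r\mathcal D)\Big)\ge0.
$$

*Step 4: the prefactor.* For $0\le k<K$, we have shown that
$$
V(\mathbf v^k)\ge(1+\rho)V(\mathbf v^{k+1})+\tfrac12\mathcal D(\mathbf x^{k+1})\ge\tfrac12\|\mathbf x^{k+1}\|^2.
$$
Let $\Sigma=\sqrt{2V(\mathbf v^0)}$. For $1\le k\le K$, it follows that $\|\mathbf x^k\|\le(1+\rho)^{(1-k)/2}\Sigma$ and $\|\mathbf v^{k-1}\|\le\Sigma$. Therefore $\|u^k\|\le2\Sigma$ and $M\le(2/\eta+\theta)\Sigma$.

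On the other hand, $U(\mathbf v^0)\le\theta\|\mathbf x^0\|^2$, and (6) gives $\mathcal H(\mathbf v^0)\le2MN\|\mathbf x^0\|$. By (7),
$$
\Sigma^2\le(1+100s\kappa)\|\mathbf x^0\|^2+160N\kappa(2r+s)\,\Sigma\,\|\mathbf x^0\|.
$$
Consequently,
$$
\Sigma\le\big(1+50s\kappa+160N\kappa(2r+s)\big)\|\mathbf x^0\|\le C(1+\rho)^{-1/2}\|\mathbf x^0\|.
$$
This bound does not depend on $K$, so the claim holds for all $k$. ∎

### 5) Proof of Theorem 2

Here $F(0)=0$, so $f=F$. Add an input $\mathbf w$ to (1):
$$
\mathbf x^k=\mathbf P\mathbf x^{k-1}-\mathcal R^\top u^k+\mathbf w^k,\qquad u^k=\eta\mathcal R\hat f(\mathbf x^k),\tag{9}
$$
where all signals vanish for $k<0$. Each step consists of strongly convex proximal problems, so (9) defines a causal map $\mathbf w\mapsto\mathbf x$.

*Step 1: an a priori bound.* Assume that $\mathbf w$ and $\mathbf x$ are square-summable. In this step, inner products, squared norms, $\mathcal D$ and $\Gamma$ are summed over $k\in\mathbb Z$, and $\hat f,\hat p,\hat b,\Gamma$ are evaluated along $\mathbf x$. With $\mathsf S$ the unit delay, (9) reads
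$$
(I-\mathsf S)\mathbf x+(I-\mathbf P)\mathsf S\mathbf x=\mathbf w-\mathcal R^\top u.\tag{10}
$$
Let $\mathsf T$ be the Fourier multiplier in time with symbol $|1-e^{-\mathrm i\omega}|/(1-e^{-\mathrm i\omega})$. The symbol is conjugate-symmetric, has modulus one and has nonnegative real part. Thus $\mathsf T$ is an isometry of real sequences, and $\langle u,\mathsf Tu\rangle\ge0$.

The Fourier series of $|1-e^{-\mathrm i\omega}|=2|\sin(\omega/2)|$ gives
$$
[\mathbf y,\mathbf z]:=\langle\mathbf y,\mathsf T(I-\mathsf S)\mathbf z\rangle=\frac4\pi\sum_{h\ge1}\frac{\langle\mathbf y-\mathsf S^h\mathbf y,\ \mathbf z-\mathsf S^h\mathbf z\rangle}{4h^2-1}.
$$
Applying strong monotonicity and Lipschitz continuity term by term, we get $[\hat f,\mathbf x]\ge\mu[\mathbf x,\mathbf x]$ and $[\hat b,\hat b]\le\ell^2[\mathbf x,\mathbf x]$.

Apply $\mathsf T$ to (10) and take the inner product with $\hat f$. The term $-\langle u,\mathsf Tu\rangle/\eta$ is nonpositive. Using $0\preceq I-P\preceq I-P^2$ and then Lemmas 1 and 2, we find
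$$
\mu[\mathbf x,\mathbf x]\le\sqrt{\mathcal D(\hat f)\mathcal D(\mathbf x)}+\theta\|\mathbf x\|\|\mathbf w\|\le(\sqrt{8\kappa}+2\chi)\Gamma+\theta\|\mathbf x\|\|\mathbf w\|.\tag{11}
$$

Next, convexity gives $U(\mathbf P\mathbf x^{k-1})\ge U(\mathbf x^k)+\langle\hat p(\mathbf x^k),\mathcal R^\top u^k-\mathbf w^k\rangle$. Summing over $k$ yields
$$
\Gamma\le\langle\hat f-\hat b,\ \mathbf w-\mathcal R^\top u\rangle.
$$
We substitute (10) in the term containing $\hat b$. The Cauchy–Schwarz inequality in frequency gives $|\langle\hat b,(I-\mathsf S)\mathbf x\rangle|\le\ell[\mathbf x,\mathbf x]$. Also, $|\langle\hat b,(I-\mathbf P)\mathsf S\mathbf x\rangle|\le\ell\mathcal D(\mathbf x)\le2\chi\Gamma$. With (11), we obtain
$$
\Gamma+\|u\|^2/\eta\le\chi(\sqrt{8\kappa}+2\chi+2)\,\Gamma+(1+\chi)\theta\|\mathbf x\|\|\mathbf w\|.
$$
Since $\chi\le\chi\sqrt\kappa\le1/6$, the coefficient of $\Gamma$ on the right is below $0.9$. Hence $\Gamma/10+\|u\|^2/\eta\le2\theta\|\mathbf x\|\|\mathbf w\|$.

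Summing (4) over time gives $\frac\mu{2N}\|\mathbf x\|^2\le36\kappa r\Gamma+\|u\|\|\mathbf x\|/\eta$. The last two inequalities and Young's inequality imply
$$
\|\mathbf x\|\le C_1\|\mathbf w\|,\tag{12}
$$
where $C_1$ depends only on $\mu,\theta,\alpha,N,r$.

*Step 2: homotopy.* For $t\in[0,1]$, the map $f_t=(1-t)\mu\,\mathrm{Id}+tf$ is the pseudo-gradient of a game in $\mathcal C(\mu,\theta,\ell)$ with NE $0$. Call $t$ *stable* if (9), with $f_t$ in place of $f$, maps square-summable inputs to square-summable outputs. For stable $t$, causality implies that (12) holds on every finite horizon, for every input.

The value $t=0$ is stable, because the system is then linear and, by Theorem 1 with $\ell=0$, exponentially stable.

Let $t$ be stable and let $|t'-t|\le1/(4\eta\theta C_1)$. A solution for $t'$ is also a solution for $t$, with input $\mathbf w+\eta\mathcal R^\top\mathcal R(\hat f_t-\hat f_{t'})(\mathbf x)$. On every finite horizon, this gives $\|\mathbf x\|\le C_1\|\mathbf w\|+\frac12\|\mathbf x\|$. So $t'$ is stable, and after finitely many such steps we conclude that $t=1$ is stable.

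*Step 3: linear convergence.* A trajectory of Algorithm 1 solves (9) with $\mathbf w^0=\mathbf x^0+\eta\mathcal R^\top\mathcal R\hat f(\mathbf x^0)$ and $\mathbf w^k=0$ otherwise. Applying (12) with any time $k$ as the initial time gives
$$
E_k:=\sum_{l\ge k}\|\mathbf x^l\|^2\le C_2\|\mathbf x^k\|^2=C_2(E_k-E_{k+1})
$$
for a constant $C_2>1$. Therefore $\|\mathbf x^k\|^2\le E_k\le C_2(1-1/C_2)^k\|\mathbf x^0\|^2$. ∎

### 6) Proof of Theorem 3

Label the agents so that $r_{1,2}=r$.

**Part (i).** Let $n_i=1$ and $J_i(x)=\frac12x^\top Ax$ for all $i$, where
$$
A=\mu I+\tfrac{\theta-\mu}2(\mathsf e_1-\mathsf e_2)(\mathsf e_1-\mathsf e_2)^\top.
$$
Let $\mathbf A=I_N\otimes A$. Multiplying (1) by $\mathbf A$ gives
$$
(\mathbf A+\eta\mathbf A\mathcal R^\top\mathcal R\mathbf A)\,\mathbf x^{k+1}=(P\otimes A)\,\mathbf x^k.
$$
Both matrices are symmetric, and the first is positive definite. By the Rayleigh principle, the largest eigenvalue $z$ of the iteration satisfies, for all $\mathbf y\ne0$,
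$$
1-z\le\frac{\mathbf y^\top((I-P)\otimes A)\mathbf y+\eta\|\mathcal R\mathbf A\mathbf y\|^2}{\mathbf y^\top\mathbf A\mathbf y}.
$$
Let $\varphi=\frac2r(I-P)^\dagger(\mathsf e_1-\mathsf e_2)+c\mathbf 1_N$, with $c$ chosen so that $\varphi_1=1$ and $\varphi_2=-1$. Then $\varphi^\top(I-P)\varphi=4/r$.

Take $\mathbf y_j=\mathsf e_1+\mathsf e_2-t\varphi_j(\mathsf e_1-\mathsf e_2)$. The numerator equals $8\theta t^2/r+2\eta(\mu-t\theta)^2$, and the denominator is at least $2N\mu$. Minimizing the numerator over $t$ gives
$$
1-z\le\frac{\mu}{N(1/\eta+\theta r/4)},
$$
which is the stated bound. We take for $\mathbf x^0$ a corresponding eigenvector.

**Part (ii).** Dividing the costs by $\mu$ and multiplying $\alpha$ by $\mu$, we may assume $\mu=1$. Identify $\mathbb R^2$ with $\mathbb C$, and set
$$
\sigma=\min\{\ell,1\},\qquad\delta=\frac{100}{\theta\sigma},\qquad\omega=\frac\delta{Nr},\qquad\nu=\frac\delta{\eta r},\qquad\lambda=\nu+\frac\sigma2.
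$$
The hypotheses imply $\ell\le\theta\sigma^2$ and
$$
\delta\le\sigma/100,\qquad\nu\le10^{-4}\ell,\qquad\nu\delta\le\sigma/100.\tag{13}
$$

*Step 1: the game.* In Step 3 we construct a convex function $\psi:\mathbb C^2\to\mathbb R$ with $\frac\theta2$-Lipschitz gradient, such that $\psi(e^{\mathrm it}y)=\psi(y)$ for all real $t$. Let
$$
J_1=\tfrac12|x_1|^2+\psi(x_1,x_2)+\operatorname{Re}(\mathrm i\lambda x_2\bar x_1),\qquad J_2=\tfrac12|x_2|^2+\psi(x_1,x_2)+\operatorname{Re}(\mathrm i\lambda x_1\bar x_2),
$$
and $J_j=\frac12|x_j|^2$ for $j>2$. In this part, a bar denotes complex conjugation.

The pseudo-gradient is the gradient of $\frac12\|x\|^2+\psi$ plus the map $x\mapsto\mathrm i\lambda(x_2,x_1,0,\dots,0)$. That map is skew-symmetric as a real linear map. Since $\lambda\le\ell$ and $1+\theta/2+\lambda\le\theta$, the game belongs to $\mathcal C(1,\theta,\ell)$. Moreover, $F(e^{\mathrm it}x)=e^{\mathrm it}F(x)$, so $x^*=0$.

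*Step 2: the orbit.* For $i\in\{1,2\}$ and $j\in\mathcal I$, let
$$
\phi_{j,i}=\mathbb E\,e^{\mathrm i\omega\tau_{j,i}},\qquad\mathbf x_{j,i}^k=e^{-\mathrm i\omega k}\phi_{j,i},
$$
and let $\mathbf x^k_{j,i}=0$ for $i>2$. This sequence has constant positive norm. At time $0$, the first two components held by agents 1 and 2 are
$$
\xi_1=(1,a_1),\qquad\xi_2=(a_2,1),\qquad\text{where }a_1=\phi_{1,2},\quad a_2=\phi_{2,1}.
$$
The sequence solves (1) if and only if $\phi_{\cdot,i}=e^{\mathrm i\omega}P\phi_{\cdot,i}-\eta F_i(\mathbf x_i^0)\mathsf e_i$ for $i=1,2$. The rows $j\ne i$ hold by conditioning on the first step of the chain. The remaining row is then equivalent to the sum of all rows, which reads
$$
F_i(\mathbf x_i^0)=g_i:=\eta^{-1}(e^{\mathrm i\omega}-1)\sum_j\phi_{j,i}.
$$
It therefore suffices to construct $\psi$ so that
$$
\nabla_{x_i}\psi(\xi_i)=c_i:=g_i-1-\mathrm i\lambda a_i,\qquad i=1,2.\tag{14}
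$$

We first estimate these numbers. By (2), $\mathbb E\tau_{j,i}\le Nr$. By the Markov property,
$$
\tfrac12\mathbb E\tau_{j,i}^2\le\sum_{k\ge0}\mathbb E(\tau_{j,i}-k)_+\le Nr\sum_{k\ge0}\Pr(\tau_{j,i}>k)\le(Nr)^2.
$$
Let $d_1=\omega H_{1,2}$ and $d_2=\omega H_{2,1}$, so that $d_1+d_2=\delta$ by (2). The bounds $|e^{\mathrm it}-1|\le|t|$ and $|e^{\mathrm it}-1-\mathrm it|\le t^2/2$ give
$$
|a_i-1|\le d_i,\qquad|a_i-1-\mathrm id_i|\le\delta^2,\qquad|g_i-\mathrm i\nu|\le2\nu\delta.\tag{15}
$$

*Step 3: the function $\psi$.* Let $c_i'=(1-c_i)/\bar a_i$, $G_1=(c_1,c_1')$ and $G_2=(c_2',c_2)$. Then $G_i^{\mathsf H}\xi_i=1$. By (13) and (15),
$$
|c_i+1+\mathrm i\sigma/2|\le3\nu\delta+\sigma\delta/2\le0.035\sigma,\qquad|c_i'-2-\mathrm i\sigma/2|\le\frac{0.035\sigma+2.1\delta}{0.99}\le0.06\sigma.
$$
Hence $\|G_i\|^2\le6$. Each entry of $G:=G_1-G_2$ is within $0.1\sigma$ of the corresponding entry of $(3+\mathrm i\sigma)(-1,1)$, and so has modulus at most $3.3$. Each entry of $\xi_1-\xi_2$ is within $\delta^2$ of the corresponding entry of $\mathrm i(-d_2,d_1)$. It follows that $\|G\|^2\le22$ and
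$$
\operatorname{Re}G^{\mathsf H}(\xi_1-\xi_2)\ge\sigma\delta-0.1\sigma\delta-6.6\delta^2\ge0.8\sigma\delta.
$$

Set $y_i=\xi_i-2G_i/\theta$. Since $1/\theta=\sigma\delta/100$ and $\|\xi_1-\xi_2\|\le\delta$, we have
$$
\operatorname{Re}G^{\mathsf H}(y_1-y_2)\ge0.36\sigma\delta,\qquad\|y_1-y_2\|\le1.1\delta,\qquad B_i:=G_i^{\mathsf H}y_i=1-\tfrac2\theta\|G_i\|^2\ge\tfrac12.
$$
For real $B\ge\frac12$ and $w\in\mathbb C$, it holds that $|B+w|\le B+\operatorname{Re}w+|w|^2$. Applying this twice gives
$$
|G_1^{\mathsf H}y_2|+|G_2^{\mathsf H}y_1|\le B_1+B_2-0.36\sigma\delta+15\delta^2\le B_1+B_2.
$$
We can thus choose $t_0$ with $|G_2^{\mathsf H}y_1|-B_1\le t_0\le B_2-|G_1^{\mathsf H}y_2|$. Define
$$
\psi_0(y)=\max\big\{|G_1^{\mathsf H}y|,\ |G_2^{\mathsf H}y|-t_0\big\},\qquad\psi(\xi)=\min_y\Big\{\psi_0(y)+\tfrac\theta4\|\xi-y\|^2\Big\}.
$$
As a Moreau envelope, $\psi$ is convex with $\frac\theta2$-Lipschitz gradient [14, Prop. 12.30]. It inherits rotation invariance from $\psi_0$.

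By the choice of $t_0$, the $i$-th term of the maximum is active at $y_i$. Since $G_i^{\mathsf H}y_i$ is real and positive, $G_i=\frac\theta2(\xi_i-y_i)$ is a subgradient of $\psi_0$ at $y_i$. So $y_i$ is the minimizer that defines $\psi(\xi_i)$, and $\nabla\psi(\xi_i)=G_i$. This proves (14). ∎
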